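\documentclass[journal,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ql}{\widehat{\mathcal{Q}}^{l\triangledown}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bl}[1]{\widehat{\mathcal{B}}^{#1}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\SA}{SA$l$CA}
\newcommand{\con}{\operatorname{con}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}

\begin{document}

\title{Termination of $l$-Complete and Quotient Based Refinement:\\ A Classification of $\omega$-Regular Specifications}
\author{Claude}
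\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abstraction based controller synthesis refines a finite model until a controller is found. We determine the $\omega$-regular specifications for which this loop stops whenever a controller exists. We consider plants with finite input and output sets, a compact state space, a closed transition relation and initial set, and a prescribed, possibly empty, set of labels that certify a return to the initial set. Neither stability nor a robustness margin is assumed. We introduce a decidable property of the specification, called restartability, and prove it equivalent to each of the following, required of all such plants: strongest asynchronous $l$-complete approximations (\SA) solve every solvable output feedback problem; quotient based abstractions (QBA) solve every solvable problem; finite state output feedback controllers suffice; solvability survives small perturbations. If restartability fails, no sound algorithm solves all solvable problems, even for polyhedral plants. For individual plants with a finite bisimulation we give an exponential bound beyond which increasing $l$ in \SA{} is useless.
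\end{abstract}

\section{Introduction}

Controllers for hybrid systems are often designed on a finite state model of the plant. The model admits more trajectories than the plant. A controller found for the model is therefore correct, whereas a failed synthesis attempt proves nothing. The usual response to failure is to refine the model and try again. This paper asks when that loop stops.

Two refinement schemes are classical. \emph{Quotient based abstractions} (QBA) repeatedly split the cells of a partition of the state space \cite[Part~II]{Tabuada}. \emph{Strongest (asynchronous) $l$-complete approximations} (\SA) keep a given symbolic interface and increase the number $l$ of stored input and output symbols \cite{MR,MRO,SR}, possibly only locally \cite{YMR}. Schmuck, Tabuada and Raisch \cite{STR} compared the resulting state machines and found them incomparable in general. They left a formal comparison of the synthesis step open, and pointed to the situation in which increasing $l$ never yields enough accuracy for the control problem at hand.

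Most known guarantees rest on an additional hypothesis. Incremental stability yields approximately bisimilar models \cite{PGT}. If the specification can be enforced with a positive disturbance margin, a fine grid yields a state feedback controller \cite{Liu}; see \cite{Fraenzle,AB} for earlier results of this kind in verification. For output feedback, \cite{MOS} studies completeness relative to the existence of some suitable finite abstraction. Without such hypotheses, compactness has been exploited for particular objectives. Symbolic solutions of reach-avoid and related optimal control problems converge \cite{RR}, and global recurrence is robust for well-posed hybrid systems \cite{ST}. To our knowledge, it has not been determined for which specifications a guarantee of the latter kind is possible.

In this paper we settle this question for all $\omega$-regular specifications, over the class of plants with compact state space and closed transition relation. The answer depends on which labels certify that the plant is back in its initial set. The two extreme cases are an arbitrary initial set, as in \cite{SR}, and an unrestricted initial state, as in the time invariant setting of \cite{MR}. Our main result, Thm.~\ref{thm:main}, is a dichotomy. If the specification is \emph{restartable}, then both schemes succeed whenever a controller of the appropriate type exists. Otherwise the solvable instances are not even recursively enumerable, already for polyhedral plants with two continuous state variables. Thus, \emph{if any sound algorithm is complete for a specification on polyhedral plants, then both classical schemes are complete for it on all compact plants}. Restartability is decided by a parity game of polynomial size in a deterministic parity automaton for the specification.

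The positive half builds on the compactness argument familiar from reachability and recurrence \cite{RR,ST}. The new points are its exact range and the proof that no method goes beyond this range. We also show that \SA{} converges to the optimal long-run average cost when the initial state is unrestricted (Cor.~\ref{cor:cost}), and we give a stopping rule for \SA{} on plants with a finite bisimulation (Thm.~\ref{thm:finite}).

\section{Preliminaries}

After fixing notation in Sec.~\ref{sec:notation}, we describe plants and control problems in Sec.~\ref{sec:plants} and the two abstraction schemes in Sec.~\ref{sec:abs}.

\subsection{Notation}\label{sec:notation}

For a finite alphabet $\Sigma$, the sets of finite, nonempty finite, and infinite strings are $\Sigma^*$, $\Sigma^+$, and $\Sigma^\omega$. The empty string is $\lambda$, and $\alpha|_{[i,j)}=\alpha(i)\cdots\alpha(j-1)$. For $C\subseteq\Sigma^+$, the set $C\Sigma^\omega$ consists of all infinite strings with a prefix in $C$. These are the open subsets of $\Sigma^\omega$. In examples we use the temporal operators $\G$ (always), $\F$ (eventually) and $\mathsf X$ (next).

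We use the following standard facts \cite{GTW}. Every $\omega$-regular set is accepted by a \emph{deterministic parity automaton}. It has a finite state set $S$, an initial state $s_0$, a total transition map $(s,a)\mapsto s\cdot a$, and priorities $\Omega(s,a)\in\{0,\dots,d-1\}$. A run is accepting if the largest priority occurring infinitely often is even. In a finite \emph{parity game} the controller wins a play under the same condition, and otherwise the environment wins. Each position is winning for one of the players, and each player has a positional strategy that wins from all its winning positions. For a game of size $M$ with $d$ priorities these strategies are computable in time $M^{O(d)}$.

\subsection{Modelling the Plant and the Control Problem}\label{sec:plants}

\begin{definition}
A \emph{plant} is a state machine $\Q=(X,U,Y,\delta,X_0)$ together with a labelling $\pi:W\to\Sigma$, where $W=U\times Y$. Here $U$ and $Y$ are finite nonempty sets, $\emptyset\ne X_0\subseteq X$, and $\delta\subseteq X\times U\times Y\times X$. The input is \emph{free}: for all $x$ and $u$ there are $y$ and $x'$ with $(x,u,y,x')\in\delta$.

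The plant is \emph{compact} if $X$ is a compact metric space and $X_0$ and $\delta$ are closed. It is \emph{polyhedral} if $X\subseteq\mathbb R^n$, $X_0$, and all sets $\{(x,x')\mid(x,u,y,x')\in\delta\}$ are finite unions of rational polytopes.
\end{definition}

Finite and polyhedral plants are compact. So is any system $x^+=f(x,u,v)$ on a compact state space, with $f$ continuous, a disturbance $v$ from a compact set, a closed initial set, and a sensor with finitely many closed cells. Closedness means that on a threshold the sensor may return either reading.

A path $x_0w_0x_1w_1\cdots$ of $\Q$ \emph{generates} the string $w_0w_1\cdots$. A finite string is \emph{initial} if it is generated by a path starting in $X_0$. The \emph{behavior} $\B(\Q)$ is the set of infinite strings generated from $X_0$. We apply $\pi$ to strings letter by letter.

A \emph{specification} is a set $L\subseteq\Sigma^\omega$. An \emph{output feedback controller} is a map $\kappa:W^*\to U$.\footnote{If outputs are determined by the state alone, a controller that reads the current output before acting is covered by taking maps $Y\to U$ as inputs.} A string $\nu$ \emph{complies} with $\kappa$ if its input at each time $t$ is $\kappa(\nu|_{[0,t)})$. The controller \emph{enforces} $L$ on $\B\subseteq W^\omega$ if $\pi(\nu)\in L$ for all compliant $\nu\in\B$, and it enforces $L$ on $\Q$ if it does so on $\B(\Q)$. It is \emph{finite state} if $\kappa(v)$ depends only on the state reached by a deterministic finite automaton reading $v$. A \emph{state feedback controller} maps finite paths to inputs. It enforces $L$ on $\Q$ if all compliant infinite paths from $X_0$ have their label sequence in $L$.

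For finite plants and $\omega$-regular $L$, enforceability is decidable for both types of feedback. For state feedback it is a parity game on the product with an automaton for $L$. For output feedback it is a game with the $\omega$-regular winning condition ``$\nu\notin\B(\Q)$ or $\pi(\nu)\in L$''.

The next definition records what the labels reveal about the initial set.

\begin{definition}
Let $H\subseteq\Sigma$. A plant is an \emph{$H$-plant} if
\begin{equation}\label{eq:home}
(x,u,y,x')\in\delta\ \wedge\ \pi(u,y)\in H\quad\Rightarrow\quad x'\in X_0 .
\end{equation}
The elements of $H$ are called \emph{home letters}.
\end{definition}

Every plant is an $\emptyset$-plant, and every plant with $X_0=X$ is a $\Sigma$-plant. An intermediate case is a vehicle that may start anywhere in a depot and has a sensor reporting its arrival there.

Finally, for a compact plant and $\varepsilon\ge0$, the \emph{perturbed plant} $\Q_\varepsilon$ has state space $X$. Its initial states are the points within distance $\varepsilon$ of $X_0$. It has a transition $(x,u,y,x')$ whenever $(\tilde x,u,y,\tilde x')\in\delta$ for some $\tilde x$ and $\tilde x'$ within distance $\varepsilon$ of $x$ and $x'$, respectively.

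\subsection{The Two Abstraction Schemes}\label{sec:abs}

\begin{definition}\label{def:sa}
For $l\ge1$, the \emph{\SA} of $\Q$ is the set $\Bl{l}$ of all $\nu\in W^\omega$ such that $\nu|_{[0,l)}$ is initial and every substring of length $l+1$ is generated by some path of $\Q$.
\end{definition}

If all states are reachable, as assumed in \cite{STR}, this is the behavior of the domino game described there. We have $\B(\Q)\subseteq\Bl{l+1}\subseteq\Bl{l}$, and $\Bl{l}$ is realized by a finite machine storing the last $l$ symbols. The realizations in \cite{STR} that shift this window into the future have the same behavior \cite[Thm.~1]{STR}. They therefore solve the same output feedback problems.

\begin{definition}\label{def:qba}
Let $\sim_0$ relate all states. Let $x\sim_{l+1}\tilde x$ if, for each $w\in W$, the $w$-successors of $x$ and those of $\tilde x$ meet the same $\sim_l$-classes. The $l$-th \emph{QBA} $\Ql$ has the $\sim_l$-classes $[x]$ as states, the classes meeting $X_0$ as initial states, and a transition $([x],u,y,[x'])$ for each $(x,u,y,x')\in\delta$.
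\end{definition}

This is the usual partition refinement, with input labels retained because we use it for control. By induction, $\sim_l$ has finitely many classes, $\sim_{l+1}$ refines $\sim_l$, and $\sim_l$-equivalent states generate the same strings of length at most $l$. Paths of $\Q$ project to paths of $\Ql$, so a controller of either type for $\Ql$ gives one for $\Q$. If $\Q$ is an $H$-plant, then so are $\Ql$ and $\Q_\varepsilon$. For polyhedral plants, both abstractions are computable by quantifier elimination for linear real arithmetic.

\section{Restartable Specifications}\label{sec:restart}

Both abstractions are exact for $l$ steps and may be wrong afterwards. A controller designed for the plant can therefore be trusted on an abstraction only for a limited time. After a home letter, however, it can be started afresh. This suggests running it for a while, releasing it, and restarting it at the first opportunity. Whether the pieces obtained in this way satisfy $L$ is a question about $L$ and $H$ alone.

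\begin{definition}\label{def:restart}
A \emph{restart rule} is a map $\rho:\Sigma^*\to2^{\Sigma^+}$ with finite range. For $\alpha\in\Sigma^\omega$ it defines \emph{restart times} $t_i$ and \emph{release times} $r_i$ by $t_0=0$ and
\begin{subequations}\label{eq:times}
\begin{align}
r_i&=\min\{r>t_i\mid \alpha|_{[t_i,r)}\in\rho(\alpha|_{[0,t_i)})\},\\
t_{i+1}&=\min\{t\ge r_i\mid \alpha(t-1)\in H\},
\end{align}
\end{subequations}
for as long as these minima exist. The string $\alpha$ is \emph{stuck} if some $t_i$ exists but $r_i$ does not. A specification $L$ is \emph{$H$-restartable} if there is a restart rule such that
\begin{compactenum}[(R1)]
\item $L\subseteq\rho(h)\Sigma^\omega$ for all $h\in\Sigma^*$, and
\item every $\alpha\in\Sigma^\omega$ that is not stuck belongs to $L$.
\end{compactenum}
\end{definition}

By (R1), a controller that is enforcing $L$ is eventually released. By (R2), $L$ holds as long as every restart is followed by a release.

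\subsection{Deciding Restartability}\label{sec:game}

Let $L$ be given by a deterministic parity automaton. We define a parity game $\Ga(L,H)$ that runs one copy of the automaton on the whole string and a second copy on the part since the last restart.

The environment moves at \emph{active} positions $(s,s',p)\in S\times S\times\{0,\dots,d-1\}$ and at \emph{idle} positions $s\in S$. The game starts at $g_0=(s_0,s_0,0)$. Let $\nxt(s,a)$ be the active position $(s\cdot a,s_0,0)$ if $a\in H$, and the idle position $s\cdot a$ otherwise. In each round the environment picks a letter $a$.
\begin{compactitem}
\item From an idle position $s$, the play moves to $\nxt(s,a)$ with priority $2d+\Omega(s,a)$.
\item At an active position $(s,s',p)$, put $p'=\max\{p,\Omega(s,a)\}$. The controller either \emph{continues} to $(s\cdot a,s'\cdot a,p')$ with priority $\Omega(s',a)+1$, or \emph{releases} and moves to $\nxt(s,a)$ with priority $2d+p'$.
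\end{compactitem}

\begin{proposition}\label{prop:game}
An $\omega$-regular specification $L$ is $H$-restartable iff the controller wins $\Ga(L,H)$. In this case $\rho(h)$ can be chosen to depend only on $s_0\cdot h$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

In the two extreme cases the criterion takes a familiar form. Call $L$ \emph{prefix independent} if $h\alpha\in L\Leftrightarrow\alpha\in L$ for all $h\in\Sigma^*$ and $\alpha\in\Sigma^\omega$.

\begin{proposition}\label{prop:special}
\begin{inparaenum}[(i)]
\item A specification is $\emptyset$-restartable iff it is open.
\item A prefix independent $\omega$-regular specification is $\Sigma$-restartable iff it is accepted by a deterministic B\"uchi automaton.
\end{inparaenum}
\end{proposition}
\begin{proof}
(i) For $H=\emptyset$, conditions (R1) and (R2) give $L=\rho(\lambda)\Sigma^\omega$. Conversely, if $L=C\Sigma^\omega$, take $\rho\equiv C$.

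(ii) Let $\rho$ satisfy (R1) and (R2). All suffixes of a string in $L$ are in $L$, so no string in $L$ is stuck. Hence $L$ is the intersection of the open sets $\{\alpha\mid r_i\text{ exists}\}$. By Landweber's theorem \cite{Landweber}, an $\omega$-regular countable intersection of open sets is accepted by a deterministic B\"uchi automaton. Conversely, given such an automaton, let $\rho(h)$ be the set of nonempty strings leading from $s_0\cdot h$ to an accepting state. Prefix independence gives (R1). A string that is not stuck visits an accepting state at each of its infinitely many release times, which gives (R2).
\end{proof}

\subsection{Example}\label{sec:specs}

Let the letters be sets of atomic propositions. Consider the patrol task
\[
\G\,\mathit{safe}\ \wedge\ \G\F\,\mathit{home}\ \wedge\ \G\F\,p_1\wedge\dots\wedge\G\F\,p_k ,
\]
and let $H$ consist of the letters containing $\mathit{home}$. This task is $H$-restartable. For every $h$, let $\rho(h)$ be the set of safe strings that contain each $p_j$ and end in a home letter. Similarly, the response property $\G(p\to\F q)$ is $\Sigma$-restartable: release as soon as no request $p$ is pending.

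For negative examples, note a consequence of Def.~\ref{def:restart}. If $L$ is $\Sigma$-restartable and $\alpha^0,\alpha^1,\dots\in L$, then there are nonempty prefixes $v_i$ of $\alpha^i$ with $v_0v_1\cdots\in L$. This fails for
\begin{compactitem}
\item reach-and-stay, $\F\G\,p$, with $\alpha^i=\emptyset\{p\}^\omega$;
\item conditional recurrence, $\G\F\,p\to\G\F\,q$, with $\alpha^i=\{p\}\emptyset^\omega$;
\item the one-step constraint $\G(p\to\mathsf Xq)$, with $\alpha^i=\{p\}\{p,q\}^\omega$;
\item $\G(p_1\to\F q_1)\wedge\G(p_2\to\F q_2)$, with $\alpha^0=\{p_1\}(\{p_2\}\{q_1\}\{p_1\}\{q_2\})^\omega$ and $\alpha^i=\emptyset^\omega$ for $i\ge1$.
\end{compactitem}
So one response property is $\Sigma$-restartable, while the conjunction of two is not. The dividing line is also different from the one between safety and liveness.

\section{Refinement for Restartable Specifications}

\subsection{Termination of \SA{} and QBA}

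For restartable specifications, both loops stop on every solvable problem.

\begin{theorem}\label{thm:pos}
Let $L$ be $H$-restartable and let $\Q$ be a compact $H$-plant.
\begin{compactenum}[(i)]
\item If $L$ is enforceable on $\Q$ by output feedback, there are $T\ge1$, $\varepsilon>0$ and a single output feedback controller that enforces $L$ on $\Q_\varepsilon$ and, for all $l\ge T$, on $\Bl{l}$ and $\Ql$. If $L$ is $\omega$-regular, this controller can be chosen finite state.
\item If $L$ is enforceable on $\Q$ by state feedback, there are $T\ge1$ and $\varepsilon>0$ such that $L$ is enforceable by state feedback on $\Q_\varepsilon$ and, for all $l\ge T$, on $\Ql$.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

The controller assumed in Thm.~\ref{thm:pos} may have infinite memory and need not be robust or computable. The robustness margin, which is a hypothesis in \cite{Liu}, is here a conclusion. In particular, the quotient by any finite partition with cells of diameter at most $\varepsilon$ also admits a controller. Indeed, choosing one point in each cell maps its paths to paths of $\Q_\varepsilon$.

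The same argument applies to average costs. For $c:W\to\mathbb R$ put
\[
J(\B)=\inf_\kappa\ \sup_{\nu}\ \limsup_{t\to\infty}\frac1t\sum_{k<t}c(\nu(k)),
\]
where $\kappa$ ranges over output feedback controllers and $\nu$ over the compliant elements of $\B$.

\begin{corollary}\label{cor:cost}
For every compact plant with $X_0=X$, the values $J(\Bl{l})$ decrease to $J(\B(\Q))$ as $l\to\infty$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

For plants without a choice of input, this is a standard fact of ergodic optimization.

\subsection{Example}

Let $X_0=X=\mathbb R/\mathbb Z$ and $x^+=x+\frac1{10}\sin^2(\pi x)$, with a single input. The sensor reports $p$ on the arc $[-\frac14,\frac14]$ and $\neg p$ on $[\frac14,\frac34]$. All trajectories converge to $0$, so both $\G\F\,p$ and $\F\G\,p$ hold. By Prop.~\ref{prop:special} and Thm.~\ref{thm:pos}, some $\Bl{l}$ satisfies $\G\F\,p$.

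No $\Bl{l}$ satisfies $\F\G\,p$. A trajectory starting just to the right of $0$ generates $p^Nvp^\omega$, where $N\ge l$ and $v$ contains $\neg p$. Hence $(p^Nv)^\omega\in\Bl{l}$. The next section shows that a comparable obstruction exists for every $\omega$-regular specification that is not restartable.

\section{Limits of Refinement for All Other Specifications}\label{sec:neg}

\begin{theorem}\label{thm:neg}
Let $L$ be $\omega$-regular and not $H$-restartable. For each of the following statements there is a polyhedral $H$-plant $\Q$ on which $L$ is enforceable by output feedback and for which the statement holds.
\begin{compactenum}[(i)]
\item $\Q$ is finite, and $L$ is not enforceable on any $\Bl{l}$.
\item $L$ is not enforceable on any $\Q_\varepsilon$ with $\varepsilon>0$, even by state feedback.
\item No finite state output feedback controller enforces $L$ on $\Q$.
\item $L$ is not enforceable on any $\Ql$, even by state feedback.
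\end{compactenum}
Moreover, for either type of feedback, the set of polyhedral $H$-plants on which $L$ is enforceable is not recursively enumerable. Plants with finitely many modes and at most two continuous state variables suffice throughout.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:neg}.
\end{proof}

Intuitively, a winning strategy of the environment in $\Ga(L,H)$ is a finite machine with a reset button. It satisfies $L$ if it is reset once, and it violates $L$ if it is reset infinitely often. We attach a continuous component that can trigger unwanted resets. A synthesis method must then prove that this component stays silent forever, and suitable choices of the component make this impossible.

\section{Comparison between \SA{} and QBA}

The two schemes can be compared over the whole class of compact plants or on an individual plant. We treat these questions in turn.

\subsection{Comparison over All Compact Plants}

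\begin{theorem}\label{thm:main}
Let $L\subseteq\Sigma^\omega$ be $\omega$-regular and let $H\subseteq\Sigma$. The following statements are equivalent. In each of (iii), (v) and (vi), ``enforceable'' may be read consistently as by output feedback or as by state feedback.
\begin{compactenum}[(i)]
\item $L$ is $H$-restartable, i.e., the controller wins $\Ga(L,H)$.
\item Whenever $L$ is enforceable by output feedback on a compact $H$-plant, it is enforceable on some $\Bl{l}$.
\item Whenever $L$ is enforceable on a compact $H$-plant, it is enforceable on some $\Ql$.
\item Whenever $L$ is enforceable by output feedback on a compact $H$-plant, a finite state controller enforces it.
\item Whenever $L$ is enforceable on a compact $H$-plant, it is enforceable on some $\Q_\varepsilon$ with $\varepsilon>0$.
\item There is an algorithm that, given a polyhedral $H$-plant, halts iff $L$ is enforceable on it.
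\end{compactenum}
\end{theorem}
\begin{proof}
The two forms of (i) agree by Prop.~\ref{prop:game}. If (i) holds, Thm.~\ref{thm:pos} gives (ii)--(v). Statement (vi) follows from (iii): compute $\Ql$ for $l=1,2,\dots$ and halt as soon as $L$ is enforceable on it. If (i) fails, then all of (ii)--(vi) fail by Thm.~\ref{thm:neg}.
\end{proof}

Although the two abstractions are incomparable as state machines, they are thus complete for exactly the same $\omega$-regular specifications. Every $\Sigma$-plant is an $H$-plant, so the four negative examples of Sec.~\ref{sec:specs} admit no sound and complete algorithm for any $H$.

\subsection{Plants with a Finite Bisimulation}

If the partition refinement reaches a fixed point, the resulting QBA is bisimilar to the plant. By Thm.~\ref{thm:neg}~(i), \SA{} may still fail for every $l$, even on a finite plant, where small perturbations have no effect. In this case the failure can be recognized.

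\begin{theorem}\label{thm:finite}
Let $\Q$ be a plant with $n$ states, or a plant whose partition refinement reaches a fixed point with $n$ classes. Let $L$ be accepted by a deterministic parity automaton with state set $S$ and $d$ priorities, and put $l^*=2\cdot3^n\,d\,|S|$.
\begin{compactenum}[(i)]
\item $L$ is enforceable on some $\Bl{l}$ iff it is enforceable on $\Bl{l^*}$.
\item Given a finite plant and the automaton, deciding whether this is the case is EXPTIME-complete.
\end{compactenum}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}. The proof adapts the alternating color technique of \cite{KPV}.
\end{proof}

\subsection{Example}

The exponential dependence of $l^*$ on $n$ cannot be avoided. Take $U=\{1,\dots,k+1\}$ and $n=2k+1$ states, namely a trap and the pairs $(i,b)$ with $1\le i\le k$ and $b\in\{0,1\}$. The states $(i,0)$ are initial. Inputs smaller than $i$ leave $(i,b)$ unchanged. Input $i$ takes $(i,0)$ to $(i,1)$, and the inputs $i+1,\dots,k$ take $(i,1)$ to $(i,0)$. All other transitions lead to the trap. The output is $\mathit{goal}$ when $k+1$ is applied in a state $(i,1)$, and is blank otherwise. Let $L$ be $\F\,\mathit{goal}$.

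Put $v_1=1$ and $v_i=v_{i-1}\,i\,v_{i-1}$. The input string $v_k\,(k+1)$ has length $2^k$ and produces $\mathit{goal}$ from every initial state. Hence $L$ is enforceable on $\Bl{2^k}$.

Conversely, take any input string that produces $\mathit{goal}$ from every initial state. Cut it after the first occurrence of $k+1$, and let $n_i$ count its letters that are at least $i$. Then $n_{k+1}=1$, and the run from $(i,0)$ forces $n_i=2n_{i+1}$. So its length is $2^k$. Every shorter string with blank outputs is therefore initial, and the trap generates all strings with blank outputs. For $l<2^k=2^{(n-1)/2}$, the abstraction $\Bl{l}$ can thus answer every controller with blanks forever.

\subsection{Some Comments on Scope and Future Research}

Thm.~\ref{thm:main} concerns guarantees over a class of plants. It does not say that refinement fails on a given plant when $L$ is not restartable. It shows that for such $L$ some further hypothesis, such as those of \cite{PGT,Liu}, is unavoidable. Smaller classes, for instance linear plants with finitely many inputs and no disturbance, may admit more specifications, and we leave their classification open.

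Thm.~\ref{thm:pos} gives no a priori bound on $l$, and no computable bound exists in general. Indeed, the counter machines of Appendix~\ref{app:neg} make $\F\,\mathit{halt}$ undecidable for polyhedral plants. The proof identifies $T$ as the worst-case time a controller needs from a restart to the next release.

\section{Conclusion}

We have classified the $\omega$-regular specifications for which abstraction refinement is complete on compact plants with a given set of home letters. For restartable specifications, both \SA{} and QBA succeed on every solvable output feedback problem, and a robust finite state controller exists. For all other $\omega$-regular specifications, no sound algorithm is complete even on polyhedral plants. The two schemes still differ on plants with a finite bisimulation, where termination of \SA{} is decidable and an exponential value of $l$ suffices whenever any value does.

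\appendices
\section{Proofs}

\subsection{Proof of Prop.~\ref{prop:game}}\label{app:game}

Consider a play from $g_0$ in which the environment picks the letters $\alpha$. There are two cases.
\begin{compactenum}[(G1)]
\item The controller continues in all but finitely many rounds. Let $t$ be the last time at which a position was entered through $\nxt$, or $t=0$ if there is none. From then on the priorities exceed by one those of the run from $s_0$ on $\alpha|_{[t,\infty)}$. So the controller wins iff $\alpha|_{[t,\infty)}\notin L$.
\item Releases or idle rounds occur infinitely often. Their priorities dominate those of continuing rounds. After subtracting $2d$, they are the maximal priorities of consecutive finite segments of the run on $\alpha$. So the controller wins iff $\alpha\in L$.
\end{compactenum}

``$\Rightarrow$'': Let $\rho$ satisfy (R1) and (R2), and let the controller release at the times $r_i$ of \eqref{eq:times}. If $\alpha$ is stuck at $t_i$, the play is of type (G1), and $\alpha|_{[t_i,\infty)}\notin L$ by (R1). Otherwise it is of type (G2), and $\alpha\in L$ by (R2). The controller wins in both cases.

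``$\Leftarrow$'': Fix a positional strategy that wins from all winning positions of the controller. If $(s,s_0,0)$ is winning, let $C_s$ be the set of strings after whose last letter this strategy, started at $(s,s_0,0)$, releases for the first time. A string in $L$ with no prefix in $C_s$ would give a lost play in which the controller always continues. Hence $L\subseteq C_s\Sigma^\omega$. For all other $s$ put $C_s=\Sigma$. Then $\rho(h)=C_{s_0\cdot h}$ has finite range and satisfies (R1).

By induction on $i$, the play of the strategy against $\alpha$ is at the winning position $(s_0\cdot\alpha|_{[0,t_i)},s_0,0)$ at time $t_i$, and its next release is at time $r_i$. If $\alpha$ is not stuck, the play is therefore of type (G2), and $\alpha\in L$. This is (R2).\qed

\subsection{Proof of Thm.~\ref{thm:pos} and Cor.~\ref{cor:cost}}\label{app:pos}

Let $\Q$ be a compact $H$-plant. For $T\ge1$, let $\B_T$ be the set of all $\nu\in W^\omega$ such that $\nu|_{[t,t+T)}$ is an initial string of $\Q$ whenever $t=0$ or $\pi(\nu(t-1))\in H$.

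We also use the plant $\Q^*$ on $X\times[0,1]$ whose second component is constant along paths and whose slice at $\varepsilon$ is $\Q_\varepsilon$. Its initial set and transition relation are closed, because the witnesses $\tilde x,\tilde x'$ along a convergent sequence have convergent subsequences. So $\Q^*$ is compact. Its slice at $0$ is $\Q$.

\begin{lemma}\label{lem:incl}
For every $T$, the set $\B_T$ contains $\Bl{l}$ and $\B(\Ql)$ for all $l\ge T$, and $\B(\Q_\varepsilon)$ for some $\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $\nu\in\Bl{l}$. The condition for $t=0$ holds by Def.~\ref{def:sa}. If $\pi(\nu(t-1))\in H$, take a path generating $\nu|_{[t-1,t+l)}$. Its second state is in $X_0$ by \eqref{eq:home}. Hence $\nu\in\B_T$.

Since $\Ql$ and $\Q_\varepsilon$ are $H$-plants, it suffices to show that their initial strings of length $T$ are initial for $\Q$.

For $\Ql$, we show by induction on $j\le l$ that a string of length $j$ generated from $[x]$ is generated from $x$. The first abstract transition comes from a transition $(\tilde x,u,y,\tilde x')\in\delta$ with $\tilde x\sim_lx$. By induction $\tilde x'$ generates the rest of the string. So $\tilde x$ generates the whole string, and hence so does $x$.

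For $\Q_\varepsilon$, let $v\in W^T$ not be initial for $\Q$. The initial states of $\Q^*$ that generate $v$ form a compact set with no point in the slice at $0$. This set therefore misses the slices at all small $\varepsilon$. There are only finitely many such $v$.
\end{proof}

\begin{lemma}\label{lem:restart}
Let $\rho$ be a restart rule such that $C\Sigma^\omega$ is enforceable on $\Q$ by output feedback for every $C$ in its range. Then there are $T$ and an output feedback controller $\kappa$ with the following property. For every compliant $\nu\in\B_T$, each restart time $t_i$ of $\pi(\nu)$ is followed by a release time $r_i\le t_i+T$.
\end{lemma}
\begin{proof}
Let $\kappa_C$ enforce $C\Sigma^\omega$. The initial strings that comply with $\kappa_C$ and whose label has no prefix in $C$ form a finitely branching tree. Suppose it has an infinite branch $\nu$. For each $j$, the sequences in $X^{\mathbb N}$ that start in $X_0$ and form a path for the first $j$ symbols of $\nu$ make up a nonempty closed set. These sets decrease, so by compactness $\nu\in\B(\Q)$. This contradicts the choice of $\kappa_C$. By K\"onig's lemma the tree is finite. Choose $T$ larger than its depth for each of the finitely many $C$.

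The restart and release times up to time $t$ are determined by $\nu|_{[0,t)}$. If the last restart time $t_i\le t$ has not yet been followed by its release, let $\kappa$ apply $\kappa_C(\nu|_{[t_i,t)})$, where $C=\rho(\pi(\nu|_{[0,t_i)}))$. Otherwise let it apply a fixed input.

Let $\nu\in\B_T$ comply with $\kappa$, and suppose $t_i$ is not followed by a release by time $t_i+T$. Then $\nu|_{[t_i,t_i+T)}$ is initial, complies with $\kappa_C$, and its label has no prefix in $C$. This contradicts the choice of $T$.
\end{proof}

\subsubsection*{Proof of Thm.~\ref{thm:pos} (i)}
Let $\rho$ satisfy (R1) and (R2). By (R1), a controller enforcing $L$ enforces each $C\Sigma^\omega$. So Lem.~\ref{lem:restart} applies, and by (R2) its controller $\kappa$ enforces $L$ on $\B_T$. Lem.~\ref{lem:incl} gives the first claim.

If $L$ is $\omega$-regular, take $\rho$ from Prop.~\ref{prop:game}. Then $\kappa$ needs to store only the current automaton state, the automaton state at the last restart, whether the release has occurred, and, if it has not, the fewer than $T$ symbols since the restart.\qed

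\subsubsection*{Proof of Thm.~\ref{thm:pos} (ii)}
Let $\rho$ satisfy (R1) and (R2), and fix $C$ in its range. For any plant and $v\in\Sigma^*$, let $V_0(v)$ be the whole state space if $v$ has a prefix in $C$, and empty otherwise. Put
\[
V_{j+1}(v)=\{x\mid\exists u\ \forall y,x'\,.\ (x,u,y,x')\in\delta\Rightarrow x'\in V_j(v\,\pi(u,y))\}.
\]
These sets increase with $j$. From a state in $V_T(\lambda)$, state feedback can force a label prefix in $C$ within $T$ steps.

Suppose that all initial states of some $H$-plant lie in its set $V_T(\lambda)$, for every $C$. By \eqref{eq:home}, the state at each restart time is initial. Applying the corresponding $T$-step feedback after each restart therefore prevents the label sequence from getting stuck, and (R2) shows that $L$ is enforced. It remains to verify this inclusion for $\Q$, $\Q_\varepsilon$ and $\Ql$.

\emph{The plant $\Q$.} In a compact plant each $V_j(v)$ is open. Indeed, by induction the complement of $V_{j+1}(v)$ is a finite intersection of finite unions of projections of compact sets.

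Suppose $x\notin V_j(v)$ for all $j$. For each $u$, the sets
\[
\{(y,x')\mid(x,u,y,x')\in\delta,\ x'\notin V_j(v\,\pi(u,y))\},\qquad j\ge0,
\]
are nonempty, compact and decreasing, so they have a common element. Repeating this step from $v=\lambda$ gives, against any state feedback controller, a compliant path from $x$ whose label has no prefix in $C$. By (R1) this is impossible for $x\in X_0$. So the open sets $V_j(\lambda)$ cover $X_0$. By compactness $X_0\subseteq V_T(\lambda)$ for some $T$, which we choose to work for all $C$.

\emph{The plant $\Q_\varepsilon$.} The initial states of $\Q^*$ outside its open set $V_T(\lambda)$ form a compact set with no point in the slice at $0$. This set misses the slices at all small $\varepsilon$.

\emph{The plant $\Ql$ with $l\ge T$.} By Def.~\ref{def:qba} and induction, $V_j(v)$ is a union of $\sim_j$-classes. Write $\widehat V_j$ for the sets of $\Ql$. We claim that $x\in V_j(v)$ implies $[x]\in\widehat V_j(v)$ for $j\le l$. This is clear for $j=0$. For $j\ge1$, let $u$ witness $x\in V_j(v)$. Any abstract transition from $[x]$ with input $u$ comes from some $(\tilde x,u,y,\tilde x')\in\delta$ with $\tilde x\sim_lx$. Then $x$ has a $(u,y)$-successor $x'\sim_{l-1}\tilde x'$. As $x'$ lies in $V_{j-1}(v\,\pi(u,y))$, so does $\tilde x'$. By induction $[\tilde x']\in\widehat V_{j-1}(v\,\pi(u,y))$, which proves the claim.\qed

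\subsubsection*{Proof of Cor.~\ref{cor:cost}}
The inclusions $\B(\Q)\subseteq\Bl{l+1}\subseteq\Bl{l}$ give monotonicity and the lower bound. Let $\gamma>J(\B(\Q))$. Take $H=\Sigma=W$, let $\pi$ be the identity, and let $C$ be the set of nonempty strings with mean cost below $\gamma$. A controller with worst-case average cost below $\gamma$ enforces $C\Sigma^\omega$. Apply Lem.~\ref{lem:restart} to $\rho\equiv C$, and then Lem.~\ref{lem:incl}. Every compliant $\nu\in\Bl{T}$ is a concatenation of strings from $C$ of length at most $T$. Hence $J(\Bl{T})\le\gamma$.\qed

\subsection{Proof of Thm.~\ref{thm:neg}}\label{app:neg}

\begin{lemma}\label{lem:obstruction}
Let $L$ be $\omega$-regular and not $H$-restartable. There are finite sets $G_0\subseteq G$, an element $g_0\in G_0$, and maps $e:G\to\Sigma$ and $\con,\rel:G\to G$ with the following properties.
\begin{compactenum}[(E1)]
\item If $e(g)\in H$, then $\rel(g)\in G_0$.
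\item If $g\in G_0$, then $e(g)\,e(\con(g))\,e(\con^2(g))\cdots\in L$.
\item If $g_0,g_1,\dots$ is obtained by applying $\con$ or $\rel$ in each step, and $\rel$ infinitely often, then $e(g_0)e(g_1)\cdots\notin L$.
\end{compactenum}
\end{lemma}
\begin{proof}
By Prop.~\ref{prop:game}, the environment wins $\Ga(L,H)$ from $g_0$. Let $G$ be the set of active and idle positions from which it wins, and let $G_0$ consist of those of the form $(s,s_0,0)$. Let $e$ be a positional strategy that wins from all of $G$. For active $g$, let $\con(g)$ and $\rel(g)$ be the positions reached after the letter $e(g)$ by continuing and by releasing. For idle $g$, let both be the position reached after $e(g)$. These positions lie in $G$ because $e$ is winning.

(E1) follows from the definition of $\nxt$. The play in (E2) is won by the environment, so its string is in $L$, as in (G1). The play in (E3) is of type (G2) and is won by the environment, so its string is not in $L$.
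\end{proof}

\subsubsection*{A family of plants}
Take a compact set $Z$, a point $z_0\in Z$, a set-valued map $f$ on $Z$ with nonempty values and closed graph, and closed sets $K_+,K_-\subseteq Z$. Define a plant by
\[
X=G\times G\times Z,\qquad X_0=G\times G_0\times Z,\qquad U=\{\res,+,-\},\qquad Y=\Sigma\times\Sigma .
\]
The output in state $(g,g',z)$ is $(e(g),e(g'))$. The label is the second component of the output if the input is $\res$, and the first component otherwise. The successors of $(g,g',z)$ are
\begin{subequations}\label{eq:plant}
\begin{align}
&(\con(g'),\rel(g'),z_0)&&\text{for }u=\res&&\text{(\emph{reset}),}\\
&(\con(g),\rel(g),z')&&\text{for }u\in\{+,-\},\ z'\in f(z),\\
&(\rel(g),\rel(g),z_0)&&\text{for }u\in\{+,-\},\ z\in K_u&&\text{(\emph{alarm}).}
\end{align}
\end{subequations}
The plant is compact and has a free input. It is an $H$-plant by (E1). Identifying $G$ with a set of integers, it is polyhedral whenever $Z$, $K_\pm$ and the graph of $f$ are finite unions of rational polytopes and $z_0$ is rational. It has two further properties.
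\begin{compactenum}[(P1)]
\item Suppose there are signs $u_0,u_1,\dots$ such that every trajectory $z_0,z_1,\dots$ of $f$ satisfies $z_k\notin K_{u_k}$ for all $k$. Then the input sequence $\res\,u_0u_1\cdots$ enforces $L$. Indeed, no alarm can occur, and (E2) applies to the component $g'\in G_0$ of the initial state.
\item Start in $x_*=(g_0,g_0,z_0)\in X_0$. If the first two components are updated as in \eqref{eq:plant} with infinitely many resets or alarms, then the label sequence is not in $L$, whatever the values of $z$. To see this, let $g_t$ be the component that supplies the label at time $t$. Then $g_{t+1}=\rel(g_t)$ if step $t$ is an alarm or step $t+1$ is a reset, and $g_{t+1}=\con(g_t)$ otherwise. So (E3) applies.
\end{compactenum}

\subsubsection*{Proof of (i)}
Let $Z=\{0,1\}$, $z_0=0$, $f(z)=z$ and $K_\pm=\{1\}$. By (P1), $L$ is enforceable.

Fix $l$ and a controller. Generate a compliant string $\nu$ from $x_*$ by \eqref{eq:plant}, ignoring the value of $z$. Raise an alarm at step $t$ exactly if $t\ge l$, none of the steps $t-l,\dots,t$ is a reset, and none of the steps $t-l,\dots,t-1$ is an alarm. There are infinitely many resets or alarms, so $\pi(\nu)\notin L$ by (P2).

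It remains to check that $\nu\in\Bl{l}$. The first $l$ steps contain no alarm, so they form an initial string. A window of $l+1$ steps without an alarm is generated by a path with $z=0$. Any other window contains exactly one alarm, and no reset precedes it in the window. It is generated by a path with $z=1$ up to the alarm and $z=0$ afterwards.

\subsubsection*{Proof of (ii)}
Let $Z=[0,1]$, $z_0=0$, $f(z)=\min\{2z,1\}$ and $K_\pm=\{1\}$. By (P1), $L$ is enforceable. In $\Q_\varepsilon$, start in $x_*$, replace each new value $z=0$ by $\min\{\varepsilon,1\}$, and raise an alarm whenever possible. In the absence of resets, $z$ reaches $1$ after a bounded number of steps. Against any state feedback controller there are thus infinitely many resets or alarms, and (P2) applies.

\subsubsection*{Proof of (iii)}
Let $Z=[-1,1]^2$ and $z_0=(1,0)$. Let $f$ be the rotation by the angle $\theta$ with $\cos\theta=\frac35$ and $\sin\theta=\frac45$, followed by saturation of each coordinate to $[-1,1]$. On the unit circle, $f$ is a pure rotation. The angle $\theta$ is an irrational multiple of a full turn, since $2\cos\theta=\frac65$ is not an algebraic integer. Let $K_+$ and $K_-$ be the parts of $Z$ where the first coordinate is nonpositive and nonnegative, respectively. As $\cos k\theta\ne0$ for all $k$, (P1) applies with $u_k$ the sign of $\cos k\theta$.

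Now run a finite state controller from $x_*$, and raise an alarm whenever possible. Suppose there are only finitely many resets and alarms. After the last one, the controller state and $(g,g')$ together evolve autonomously in a finite set. The inputs are therefore eventually periodic signs, say with period $m$. Meanwhile $z$ rotates on the unit circle, and its values along any arithmetic progression of times with difference $m$ are dense in the circle. So $z\in K_u$ holds at arbitrarily late times, a contradiction. By (P2), the controller does not enforce $L$.

\subsubsection*{Proof of (iv) and of the final statement}
A two-counter machine has finitely many instructions. Each one increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. The set of machines that do not halt from zero counters is not recursively enumerable \cite{Minsky}.

We use a standard encoding (cf.~\cite{HKPV}). Let $I$ be the instruction set and $Z=I\times[0,1]^2$. Represent the configuration $(i,c_1,c_2)$ by $(i,2^{-c_1},2^{-c_2})$, and let $z_0$ represent the initial configuration. Under $f$, an increment halves the relevant coordinate $\zeta$. A test may take its zero branch if $\zeta\ge\frac34$. It may take its other branch, replacing $\zeta$ by $\min\{2\zeta,1\}$, if $\zeta\le\frac34$. Points with the halting instruction are fixed, and they form $K_+=K_-$. The resulting plant is polyhedral and computable from the machine. The only trajectory of $f$ from $z_0$ represents the computation.

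If the machine does not halt, $L$ is enforceable by output feedback by (P1). If it halts, start in $x_*$ and raise an alarm whenever possible. Against any state feedback controller there are then infinitely many resets or alarms, so $L$ is not enforceable by (P2). For both types of feedback, enforceability is thus equivalent to non-halting. This proves the final statement.

Suppose that for every non-halting machine, $L$ were enforceable by state feedback on some $\Ql$. For a halting machine it is enforceable on none, since a controller for $\Ql$ gives one for $\Q$. Testing $l=1,2,\dots$ would then recognize the non-halting machines, which is impossible. This proves (iv).\qed

\begin{remark}
The outputs of these plants are functions of the state, as in \cite{STR}. All states can also be made reachable. If $e(G)\subseteq H$, delete the non-initial states. Otherwise add an input that acts like $+$ and, in states with $e(g)\notin H$, may in addition lead to any state. The enforcing controllers above do not use this input, and the violating paths treat it as $+$.
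\end{remark}

\subsection{Proof of Thm.~\ref{thm:finite}}\label{app:finite}

(i) At a fixed point of the refinement, $x$ and $[x]$ generate the same finite strings. The plant and its quotient then have the same $\Bl{l}$, so we may assume $|X|=n$.

We define a parity game in which the controller divides time into blocks. A round starts at a position $(A,A',s,p)$ with $\emptyset\ne A\subseteq A'\subseteq X$, $s\in S$ and $0\le p<d$. There are at most $N=3^nd\,|S|$ such positions, and the first is $(X_0,X,s_0,0)$. A round proceeds as follows.
\begin{compactitem}
\item The controller picks $u$, and the environment picks $y$. Put $a=\pi(u,y)$.
\item The sets $A$ and $A'$ are replaced by their sets of $(u,y)$-successors, $p$ by $\max\{p,\Omega(s,a)\}$, and then $s$ by $s\cdot a$. If now $A=\emptyset$, the controller wins at once.
\item Otherwise the controller either keeps the new position, with priority $1$, or \emph{ends the block} and moves to $(A',X,s,0)$, with priority $2+p$.
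\end{compactitem}
In the first block, $A$ is nonempty iff the string played so far is initial. In later blocks, $A$ is nonempty iff the previous block followed by the current one is generated by some path. If $A$ never becomes empty, the controller wins iff it ends infinitely many blocks and the label sequence is in $L$.

Suppose $\kappa$ enforces $L$ on $\Bl{l}$. Let the controller follow $\kappa$ and end a block every $l$ rounds. Every window of length $l+1$ lies within two consecutive blocks. So if $A$ never becomes empty, the string played is in $\Bl{l}$ and its label is in $L$. Hence the controller wins the game.

Conversely, suppose the controller wins, and fix a positional winning strategy. It cannot keep the position in $N$ consecutive rounds. Otherwise a position would repeat, and the environment could repeat the loop forever with priority $1$. So every block, including an unfinished last one, has length at most $N$. Use the strategy as an output feedback controller, with arbitrary inputs once $A$ is empty. On a compliant $\nu\in\Bl{2N}$ the set $A$ never becomes empty, since prefixes of length at most $N$ are initial and substrings of length at most $2N$ are generated by paths. Thus $\pi(\nu)\in L$. As $l^*=2N$, this proves (i).

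(ii) The game has exponential size and at most $d+2$ priorities, so it can be solved in exponential time. For hardness we use the following result \cite{Reif,CDHR}: it is EXPTIME-hard to decide whether a controller that sees only the outputs of a finite plant can force the occurrence of a target output. This specification is open, hence $\emptyset$-restartable. By Thm.~\ref{thm:pos}, it is enforceable on the plant iff it is enforceable on some $\Bl{l}$.\qed

\end{document}
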